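\documentclass[11pt,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\nv}{\mathbf{n}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Jset}{\overline{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qred}{\mathbf{Q}_{red}}
\newcommand{\txi}{\widetilde{\xi}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A short proof of the product form for a load-balanced network of
queueing-inventory systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Several exponential single-server queues with Poisson demand draw raw material
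from local inventories, and demand is lost during a stockout. The inventories
follow base stock policies and share one exponential supplier, which always
delivers to a location with the largest shortfall. Otten proved that this
network is ergodic exactly when each queue is ergodic in isolation, and that its
stationary distribution then has product form. We give a short proof which does
not write out the global balance equations. Under the product measure, every
arrival can be paired with a service completion that carries the same flow.
When each pair is replaced by a single arrow, the transition diagram falls apart
into copies of the diagram of a finite inventory process. We also verify the
irreducibility and regularity assumed in the original paper.
\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 60J27; 90B05; 90B22

\noindent\emph{Keywords:} queueing-inventory systems, lost sales, product form,
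probability flow

\section{Introduction}

The object of this note is the supply chain of Otten~\cite{otten22}. It has
finitely many locations, each with a queue of customers and a stock of raw
material. Serving a customer uses up one item. While the stock is empty, the
server pauses and new customers are turned away. A single supplier refills all
stocks and gives priority to the locations furthest below their target level.
Arrivals are Poisson, and service requests and production times are exponential.

The stocks switch the queues on and off, and the queues drain the stocks.
Nevertheless, the main theorem of~\cite{otten22} says that the stocks have no
effect on ergodicity, and that in equilibrium the queue lengths are independent
of each other and of the vector of stock levels. That vector is distributed as if
service took no time.

We obtain the theorem from one observation. An arrival followed by a service
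completion at the same location restores the queue lengths and removes one item,
exactly as a demand does when service takes no time. Under the product measure
these two transitions carry equal flow. They can therefore be merged, and after
the merging no transition changes the queue lengths.

Section~\ref{sec:literature} compares this argument with earlier ones, and
Section~\ref{sec:model} specifies the model. Section~\ref{sec:stationary}
contains the theorem and its complete proof. Section~\ref{sec:structure}, which
that proof does not use, records a consequence for the inventory process.

\section{Related literature and own contributions}\label{sec:literature}

\textit{Literature on product forms for queueing-inventory models.}
Schwarz, Sauer, Daduna, Kulik and Szekli~\cite{schwarz06} found the product form
for a single $M/M/1$ queue with inventory and lost sales. Saffari, Asmussen and
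Haji~\cite{saffari13} treated general lead times. The network result proved here
is \cite[Theorem~3]{otten22}; see also the thesis~\cite{otten17}. The proof
in~\cite{otten22} inserts the product measure into the global balance equations,
rewrites the shifted terms, cancels, and recognises what is left as the balance
equations of a reduced generator.

\medskip\noindent
\textit{Literature on queues in a random environment.}
Krenzler and Daduna \cite[Theorem~2.5]{krenzler13} and Otten, Krenzler, Daduna
and Kruse \cite[Theorem~3.1]{okdk20} use the same method, and reduced generators,
for one queue in a general environment. In the discussion of their theorem,
Krenzler and Daduna note that the freezing of a blocked queue may account for the
queue length distribution, but not for the product form. The product form in the
present model can also be deduced from the general theorem of Krenzler, Daduna
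and Otten \cite[Theorem~4.1]{kdo16}. According to \cite[Remark~4]{otten22}, that
route is much longer than the direct computation, which is the simplest earlier
proof known to us.

\medskip\noindent
\textit{Literature on probability flows.}
It is classical to read stationarity as conservation of flow; see
Kelly~\cite{kelly79} for cuts, partial balance and quasi-reversibility. Altaner
et al.~\cite{altaner11} decompose stationary flows into cycles, and Comte and
Grosof~\cite{comte25} derive product forms from cuts. For one queue in a random
environment, \cite[Proposition~4.4]{okdk20} uses a cut to equate the total arrival
flow and the total service flow between two adjacent queue lengths. Our pairing
matches these flows arrow by arrow. The replacement of two consecutive edges by
one is borrowed from graph theory, where it is called splitting off; see
Mader~\cite{mader78}.

\medskip\noindent
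\textbf{The contribution of this note} is the proof of
Proposition~\ref{prop:flow} by splitting off, which we have not seen used for
these models. The theorem and the reduced generator are Otten's, and the
birth-death identity~\eqref{eq:bd} underlies the earlier computations as well. In
our proof that identity is applied once, to one pair of arrows. No sums are
manipulated, empty queues need no separate attention, and the reduced generator
appears directly as the diagram left after merging.

\medskip\noindent
\textbf{Notations and Conventions:}
\begin{itemize}
\item We write $\N_0=\{0,1,2,\dots\}$, and $\ev_i$ is the $i$-th unit vector. A
product with no factors equals $1$. Measures are non-negative row vectors with
finite entries, and $(\beta\otimes\alpha)(\nv,\kv):=\beta(\nv)\alpha(\kv)$.

\item The \emph{diagram} of a generator $\Q=(q(z;z'))$ has an arrow $z\to z'$
whenever $q(z;z')>0$. Under a measure $x$, this arrow carries the \emph{flow}
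$x(z)q(z;z')$. Thus $(x\Q)(z)$ is the inflow minus the outflow at $z$, which we
call the \emph{net inflow}.

\item Generators have finite entries and zero row sums. \emph{Regular} means
non-explosive, and \emph{ergodic} means irreducible and positive recurrent.

\item We use two textbook facts about an irreducible regular Markov process with
countable state space and generator $\Q$ \cite[Sections~3.5 and~3.6]{norris97}.
\begin{itemize}
\item[(F1)] If the process is recurrent, in particular if the state space is
finite, then there is a non-zero measure $x$ with $x\Q=\mathbf{0}$, and it is
unique up to a constant factor.
\item[(F2)] The process is ergodic if and only if some probability measure $\pi$
satisfies $\pi\Q=\mathbf{0}$. In that case $\pi$ is the only stationary
distribution, and it is the limiting distribution for every initial
distribution.
\end{itemize}
\end{itemize}

\section{Description of the model}\label{sec:model}

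\textbf{Facilities.}
The locations are indexed by $\Jset=\{1,\dots,J\}$. Location $j$ has a Poisson
demand stream of rate $\lambda_j>0$, one server with unlimited waiting room, and
an inventory with base stock level $b_j\ge1$. If $n\ge1$ customers are present
and the inventory is not empty, a service is completed at rate $\mu_j(n)>0$. The
completion removes one customer and one item. If the inventory is empty, service
is suspended and arriving customers are lost. The rates $\mu_j(n)$ need not be
bounded or monotone.

\medskip\noindent
\textbf{Routing.}
Every consumed item is reordered at once. While orders are outstanding, the
supplier finishes items at rate $\nu>0$. If the stock levels are
$\kv=(k_1,\dots,k_J)$, a finished item goes immediately to location $i$ with
probability $p_i(\kv)$, where $(p_i(\kv):i\in\Jset)$ is the uniform distribution
on the set of locations that maximise $b_i-k_i$.

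\medskip\noindent
\textbf{The Markov process.}
Let $X(t)$ and $Y(t)$ be the vectors of queue lengths and stock levels at time
$t$. The queueing-inventory process $Z=(X,Y)$ takes values in
\[
E=\N_0^J\times K,\qquad K=\prod_{j\in\Jset}\{0,\dots,b_j\}.
\]
We call $\{\nv\}\times K$ the \emph{level} $\nv$, and put $\bv=(b_1,\dots,b_J)$.
In~\cite{otten22} the state also lists the number $\sum_j(b_j-k_j)$ of
outstanding orders. This is a function of $\kv$, so we omit it.

\section{Limiting and stationary behaviour}\label{sec:stationary}

The generator $\Q$ of $Z$ has three kinds of transitions for each $i\in\Jset$:
\[
\begin{array}{llll}
\text{arrival:} & (\nv,\kv)\to(\nv+\ev_i,\kv)
 & \text{at rate }\lambda_i & \text{if }k_i>0,\\[2pt]
\text{service:} & (\nv,\kv)\to(\nv-\ev_i,\kv-\ev_i)
 & \text{at rate }\mu_i(n_i) & \text{if }k_i>0,\ n_i>0,\\[2pt]
\text{replenishment:} & (\nv,\kv)\to(\nv,\kv+\ev_i)
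 & \text{at rate }\nu p_i(\kv) & \text{if }k_i<b_i.
\end{array}
\]
If service took no time, the stock levels would form the \emph{reduced process}
on $K$. Its generator $\Qred=(q_{red}(\kv;\kv'))$ has the transitions
\[
\begin{array}{llll}
\text{demand:} & \kv\to\kv-\ev_i
 & \text{at rate }\lambda_i & \text{if }k_i>0,\\[2pt]
\text{replenishment:} & \kv\to\kv+\ev_i
 & \text{at rate }\nu p_i(\kv) & \text{if }k_i<b_i.
\end{array}
\]
The birth-death weights
$\txi(\nv):=\prod_{j\in\Jset}\prod_{\ell=1}^{n_j}\lambda_j/\mu_j(\ell)$ satisfy
\begin{equation}\label{eq:bd}
\txi(\nv)\,\lambda_i=\txi(\nv+\ev_i)\,\mu_i(n_i+1),
\qquad \nv\in\N_0^J,\ i\in\Jset.
\end{equation}

\begin{prop}\label{prop:flow}
For every measure $\alpha$ on $K$,
\[
(\txi\otimes\alpha)\,\Q=\txi\otimes(\alpha\Qred).
\]
\end{prop}

\begin{proof}
Consider the flows under $\txi\otimes\alpha$. Every arrival arrow and every
service arrow lies on exactly one of the paths
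\begin{equation}\label{eq:path}
(\nv,\kv)\xrightarrow{\ \text{arrival}\ }(\nv+\ev_i,\kv)
\xrightarrow{\ \text{service}\ }(\nv,\kv-\ev_i),
\end{equation}
where $(\nv,\kv)\in E$ and $k_i>0$. By~\eqref{eq:bd}, both arrows of this path
carry the flow $\txi(\nv)\alpha(\kv)\lambda_i$.

Replace each path by a single arrow $(\nv,\kv)\to(\nv,\kv-\ev_i)$ with that flow.
Only finitely many paths meet any given state. No net inflow changes, because the
middle state of a path loses equal amounts of inflow and outflow.

The new arrows and the replenishment arrows form disjoint copies of the diagram
of $\Qred$, one on each level $\nv$, with flows
$\txi(\nv)\alpha(\kv)q_{red}(\kv;\kv')$. Hence the net inflow at $(\nv,\kv)$ is
$\txi(\nv)\cdot(\alpha\Qred)(\kv)$.
\end{proof}

The following properties are assumed or stated without proof in~\cite{otten22}.

\begin{lem}\label{lem:irreducible}
The reduced process is irreducible, and $Z$ is irreducible and regular.
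\end{lem}

\begin{proof}
If $\kv\ne\bv$, some replenishment has positive rate. So replenishments lead from
every $\kv$ to $\bv$, and demands lead from $\bv$ to every $\kv$. The process $Z$
can imitate a demand by a path~\eqref{eq:path}, so the states of each level
communicate. For $\kv=\bv$, the same path joins the levels $\nv$ and $\nv+\ev_i$
in both directions. Hence $Z$ is irreducible.

Arrivals and replenishments have total rate at most $\nu+\sum_j\lambda_j$, so
almost surely only finitely many occur in bounded time. The number of services is
at most the number of arrivals plus the initial number of customers. Hence $Z$
does not explode.
\end{proof}

By (F1), there is exactly one probability measure $\theta$ on $K$ with
\begin{equation}\label{eq:theta}
\theta\,\Qred=\mathbf{0}.
\end{equation}
This is the equation that defines $\theta$ in~\cite{otten22}.

\begin{thm}[{Otten \cite[Theorem~3]{otten22}}]\label{thm:main}
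The process $Z$ is ergodic if and only if
\[
C_j:=\sum_{n=0}^{\infty}\prod_{\ell=1}^{n}\frac{\lambda_j}{\mu_j(\ell)}<\infty
\qquad\text{for all }j\in\Jset.
\]
In that case its unique stationary and limiting distribution is
\[
\pi(\nv,\kv)=\xi(\nv)\,\theta(\kv),\qquad
\xi(\nv)=\prod_{j\in\Jset}\Big(C_j^{-1}\prod_{\ell=1}^{n_j}
\frac{\lambda_j}{\mu_j(\ell)}\Big),
\]
where $\theta$ is the probability measure that solves~\eqref{eq:theta}.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:flow}, the measure $x=\txi\otimes\theta$ satisfies
$x\Q=\mathbf{0}$. Its total mass is $\prod_jC_j$, and each $C_j\ge1$. If all
$C_j$ are finite, normalising $x$ gives $\pi$, and (F2) applies. Conversely, if
$Z$ is ergodic, then $x$ is a multiple of the stationary distribution by (F1), so
all $C_j$ are finite.
\end{proof}

\begin{rem}
The proof shows where the product form comes from. Because of lost sales, both
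arrows in~\eqref{eq:path} exist under the same condition $k_i>0$. Because an
arrival leaves the stock unchanged, both flows contain the same factor
$\alpha(\kv)$. Because the arrival and replenishment rates do not depend on
$\nv$, a single $\theta$ balances all levels.
\end{rem}

\begin{rem}
The proof of Proposition~\ref{prop:flow} leaves the replenishment arrows
untouched. They may be replaced, in both generators, by arbitrary transitions of
the stock levels within $K$ that leave $\nv$ fixed and whose rates do not depend
on $\nv$. If the reduced process is still irreducible, then
Theorem~\ref{thm:main} holds with the same proof. This covers the transfer
channel mentioned in \cite[Section~4.1.2]{otten22}. Generality of this kind is
known from~\cite{krenzler13,kdo16}.
\end{rem}

\section{A structural property of the inventory-replenishment subsystem}
\label{sec:structure}

Proposition~\ref{prop:flow} does not require $\alpha$ to be stationary. It is an
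intertwining relation, and the standard argument of Rogers and
Pitman~\cite{rogers81} turns it into the following analogue of Burke's output
theorem~\cite{burke56}. We give the details because the service rates may be
unbounded.

\begin{prop}\label{prop:markov}
Suppose that $Z$ is ergodic and that $Z(0)$ has distribution $\xi\otimes\alpha$
for some probability measure $\alpha$ on $K$. Then $Y$ has the law of the reduced
process started from $\alpha$. Moreover, for each $t\ge0$ the vector $X(t)$ has
distribution $\xi$ and is independent of $(Y(s):0\le s\le t)$.
\end{prop}

\begin{proof}
Let $\delta_{\kv}$ be the point mass at $\kv$, and let $\Lambda$ be the
$K\times E$ matrix with rows $\xi\otimes\delta_{\kv}$.
Proposition~\ref{prop:flow} gives $\Lambda\Q=\Qred\Lambda$.
Summing~\eqref{eq:bd} over $\nv$ shows that
$\sum_{\nv:\,n_i>0}\xi(\nv)\mu_i(n_i)=\lambda_i$, so
\[
\sum_{z\in E}\Lambda(\kv;z)\,|q(z;z)|\le\nu+2\sum_{i\in\Jset}\lambda_i .
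\]
The transition matrices $P_t$ of $Z$ satisfy the backward equation
$P_t=I+\int_0^t\Q P_s\,ds$. The bound above allows us to apply Fubini's theorem,
which yields
\[
\Lambda P_t=\Lambda+\int_0^t\Qred\,\Lambda P_s\,ds .
\]
For each column this is a finite linear system, so
$\Lambda P_t=e^{t\Qred}\Lambda$. In other words, if $Z$ starts from
$\xi\otimes\delta_{\kv}$, then
\[
P\big(X(t)=\nv,\ Y(t)=\kv'\big)=\xi(\nv)\,e^{t\Qred}(\kv;\kv').
\]
Now start $Z$ from $\xi\otimes\alpha$ and let $0=t_0<\dots<t_m$. The Markov
property of $Z$ and induction on $m$ give
\[
P\big(X(t_m)=\nv,\ Y(t_r)=\kv^{(r)}\text{ for }0\le r\le m\big)
=\xi(\nv)\,\alpha(\kv^{(0)})
\prod_{r=1}^{m}e^{(t_r-t_{r-1})\Qred}(\kv^{(r-1)};\kv^{(r)}),
\]
which proves both assertions.
\end{proof}

For $\alpha=\theta$, it follows that in an ergodic network the law of the whole
stationary inventory process does not depend on the service rates.

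\end{document}
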